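# The Price of Precise Machine Unlearning from a Differentially Private State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Canonne study machine unlearning without side information, because stored statistics can be breached. We allow any side information, provided that the whole stored state is $(\varepsilon,\delta)$-differentially private, and ask how closely unlearning can then imitate retraining. For Lipschitz convex losses on $b$-bit records, we show that reaching the optimal deletion capacity at excess risk $\alpha$, with unlearning parameter $\gamma$, costs $\sqrt b/(\alpha\varepsilon\gamma^2)$ samples on top of the cost of learning. This is tight up to logarithms and a polynomial in the dimension $d$, once $d$, $b$ and $1/\alpha$ exceed a polylogarithm of the sample size $n$. For exact unlearning and $\alpha\le1/\sqrt d$, the capacity is $\tilde\Theta(\alpha n/\sqrt d)$. As a consequence, exact unlearning needs $\exp(\tilde\Omega(\sqrt d))$ samples to reach a capacity that approximate unlearning reaches with polynomially many.

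## 1 Introduction

An organization that trains a model on personal data may have two obligations towards the people involved. What it keeps should reveal little about any one of them, which differential privacy (DP) formalizes [DMNS06]. And if some of them withdraw their data, it should produce the model it would have trained without them, which is the goal of machine unlearning [CY15].

In the formulation of Sekhari, Acharya, Kamath, and Suresh [SAKS21], training on a dataset $S$ produces a model $A(S)$ and side information $T(S)$. From these and a request $U\subseteq S$, the unlearner must output a model that is $(\gamma,\zeta)$-indistinguishable from one retrained on $S\setminus U$. The *deletion capacity* is the largest request size that can be served at excess risk $\alpha$. It is $O(\alpha n)$ in the worst case, even if $T(S)=S$.

Huang and Canonne [HC23] ask whether the two obligations conflict. They exclude side information as a privacy risk, and show that a private learner which ignores the request has capacity $\Omega(\gamma\alpha n/\sqrt{d\log(1/\zeta)})$. Their matching impossibility proof treats the learner as private for groups of size $|U|$, so it does not cover unlearners that read $U$.

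For their linear loss $-\langle w,x\rangle$, reading $U$ removes the conflict entirely. Let $\psi(z)=z/(1+\|z\|)$, and set
$$A(S)=\psi\Big(\sum_{x\in S}x+\text{Gaussian noise}\Big),\qquad \bar A(U,w)=\psi\Big(\psi^{-1}(w)-\sum_{x\in U}x\Big).$$
This noisy version of the summation method of [CY15] is private, has no side information, and unlearns exactly. Its excess risk is $O(1/\sqrt n+|U|/n+\sqrt{d\log(1/\delta)}/(\varepsilon n))$.

The example separates two parameters that are tied together in [HC23]: the privacy $\varepsilon$ of what is stored, and the precision $\gamma$ of the unlearning. It also suggests admitting any side information that is itself private, since a breach then reveals only a private output. We therefore ask: *for general convex losses, how precisely can a system forget if everything it stores is differentially private?*

### 1.1 Our contributions

Our main result is that precision has a price in samples, which grows as $1/\gamma^2$.

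**Theorem 1.1 (Approximate unlearning; informal, see Theorems 3.1 and 3.3).** *For every 1-Lipschitz convex loss on $b$-bit records, a private state supports the optimal capacity $\Theta(\alpha n)$ once*
$$n\ge\tilde O\Big(\frac d{\alpha^2}+\frac{d^3\sqrt b}{\alpha\varepsilon\gamma^2}\Big).$$
*Conversely, if $\alpha\le1/\sqrt d$ and $d,b\ge\mathrm{polylog}(n)$, then for some such loss this capacity requires*
$$n\ge\tilde\Omega\Big(\frac{d\sqrt b}{\alpha\varepsilon\gamma^2}\Big).$$

Neither obligation has such a cost alone. Private convex optimization does not depend on $b$, and retraining from stored data achieves $\gamma=0$. We also determine what remains possible when $\gamma=0$.

**Theorem 1.2 (Exact unlearning; informal, see Theorems 3.2 and 3.3).** *Let $\alpha\le1/\sqrt d$, $b\ge\mathrm{polylog}(n)$ and $n\ge\tilde O(d/\alpha^2+\sqrt d/(\alpha\varepsilon))$. The worst-case capacity of exact unlearning from a private state is $\tilde\Theta(\alpha n/\sqrt d)$.*

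The main technical step is the impossibility result behind both theorems. It cannot follow from accuracy alone: by Theorem 1.1, a private state can answer every request accurately on the same instances.

Instead, we apply fingerprinting twice. The deletion request singles out one statistic among very many. First, an accurate *retrained* model must correlate with the sampling noise of that statistic. Second, a private state, computed before the statistic was singled out, carries almost no information about that noise. The *unlearned* model therefore lacks the correlation, and this distinguishes the two.

### 1.2 Related work

Without privacy constraints, rates for unlearning are given in [SAKS21, RKL26], and storage is studied in [GKK+23, CGR+25]. Radić, Singhal, and Sanyal [RSS26] study the memorization needed to unlearn from the model and the request alone.

Chourasia and Shah [CS23] connect deletion guarantees to privacy of the remaining records. Closest to our impossibility result is the work of Cohen, Kohen, Nissim, and Stemmer [CKNS26]. Building on [JRSS23], they use deletions to select queries and reconstruct the remaining data from accurate answers. Our "pointer" records borrow this idea. The papers [KKM+26, CDK+26] combine consistency with retraining and privacy of the published outputs, whereas we constrain the stored state. We know of no earlier bound on deletion capacity that exhibits the trade-off of Theorem 1.1.

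Our proofs use several existing techniques:

- Fingerprinting in privacy is due to [BUV14, DSS+15], and its use with beta priors to [SU17]. A related tension between privacy and unbiased estimation appears in [KMR+23, NT24].
- Convex losses defined as a maximum over a code appear in [Fel16].
- The approximate scheme uses query release with relative error [GGK+25].
- The exact scheme combines the regularized exponential mechanism [GLL22], the Poisson functional representation [LE18], and the fact that Gibbs measures can be unlearned by reweighting (see, e.g., [BPE26]).

### 1.3 Organization of the paper

Section 2 fixes definitions, Section 3 states the results, and Section 4 discusses what is left open. The appendices contain the proofs.

## 2 Preliminaries

Datasets are multisets over a universe $\mathcal X$ with $|\mathcal X|\le2^b$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,b$ and the inverses of the other parameters. We use the Chernoff bound in the form $\Pr[X\ge r]\le2^{-r}$, for $X$ binomial and $r\ge6\,\mathbb EX$.

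### 2.1 Differential Privacy

Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(S)\approx_{\varepsilon,\delta}M(S')$ whenever $S'$ is obtained from $S$ by replacing one record. We always take $0<\varepsilon\le1$.

If $P\approx_{\varepsilon,\delta}Q$ and $H$ is bounded, integrating the tails of the positive and negative parts of $H$ gives
$$|\mathbb E_PH-\mathbb E_QH|\le2\varepsilon\,\mathbb E_Q|H|+2\delta\sup|H|.\tag{1}$$

For a query $q\colon\mathcal X\to\mathbb R$, let $q(S)=\sum_{x\in S}q(x)$.

**Proposition 2.1 (Query release with relative error [GGK+25]).** *Let $\mathcal Q$ be a finite family of $\{0,1\}$-valued queries, and let $\xi,\eta,\delta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP algorithm whose answers, with probability at least $1-\eta$, satisfy*
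$$|\hat q-q(S)|\le\xi\,q(S)+\tilde O\Big(\frac{\sqrt b\,\log(|\mathcal Q|/\eta)}{\varepsilon\xi}\Big)\qquad\text{for all }q\in\mathcal Q.$$

The same holds for $[0,1]$-valued queries, by averaging the answers to the predicates $\mathbf 1[q\ge i/n]$, $i\in[n]$.

### 2.2 Learning

A *loss* consists of a compact convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$ and convex 1-Lipschitz functions $f(\cdot,x)$ on $\mathbb R^d$, one for each $x\in\mathcal X$. For a distribution $\mathcal D$, put
$$F(w)=\mathbb E_{x\sim\mathcal D}f(w,x),\qquad F^*=\min_{\mathcal W}F,\qquad L_S(w)=\sum_{x\in S}f(w,x).$$
For $S\sim\mathcal D^n$, Hoeffding's inequality on a net gives, simultaneously for all $w\in\mathcal W$,
$$F(w)-F^*\le\tfrac1n\big(L_S(w)-\min_{\mathcal W}L_S\big)+\Delta(S),\qquad\mathbb E\Delta(S)=O\big(\sqrt{d\log n/n}\big).\tag{2}$$

### 2.3 Unlearning

A *scheme* stores a state $Z(S)=(A(S),T(S))$ and answers a request $U$ with $\bar A(U,Z(S))\in\mathcal W$. It is *$(\varepsilon,\delta)$-private* if $Z$ is $(\varepsilon,\delta)$-DP. Following [HC23], it is *lazy* if the empty request returns $A(S)$.

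**Definition 2.2 (Deletion capacity [SAKS21]).** A scheme has *$(\gamma,\zeta)$-deletion capacity at least $m$ at risk $\alpha$* if the following hold.

1. For all $S$ of size $n$ and all $U\subseteq S$ with $|U|\le m$,
$$\bar A(U,Z(S))\approx_{\gamma,\zeta}\bar A(\emptyset,Z(S\setminus U)).$$
2. For every $\mathcal D$,
$$\mathbb E_{S\sim\mathcal D^n}\ \max_{U\subseteq S,\,|U|\le m}\ \mathbb E\,F\big(\bar A(U,Z(S))\big)-F^*\le\alpha.$$

The inner expectation is over the scheme's coins, so the request may depend on the data but not on those coins. Unlearning is *exact* if $\gamma=\zeta=0$.

For small $\gamma,\zeta$, the ceiling $m=O(\alpha n)$ already holds for $f(w,x)=-wx$ on $[-1,1]$. Consider the two distributions that put mass $m/(100n)$ on $+1$ or on $-1$, and the rest on $0$. A request can usually erase every nonzero record, and with them all evidence of the sign.

## 3 Main result

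We state the two algorithms first and then the impossibility result. Throughout, $\alpha\le1/2$.

**Theorem 3.1 (Deletion capacity of approximate unlearning, Lower Bound).** *Let $0<\gamma\le1$ and $0<\delta,\zeta\le1/n$, and suppose*
$$n\ge\tilde O\Big(\frac d{\alpha^2}+\frac{d^3\sqrt b}{\alpha\varepsilon\gamma^2}\Big).$$
*Every loss has a lazy $(\varepsilon,\delta)$-private scheme with $(\gamma,\zeta)$-deletion capacity at least $\lfloor\alpha n/8\rfloor$ at risk $\alpha$.*

**Theorem 3.2 (Deletion capacity of exact unlearning, Lower Bound).** *Let $0<\delta\le1/n$ and $n\ge\tilde O(d/\alpha^2+\sqrt d/(\alpha\varepsilon))$. Every loss has a lazy $(\varepsilon,\delta)$-private scheme whose $(0,0)$-deletion capacity at risk $\alpha$ is*
$$\Omega\Big(\frac{\alpha n}{\sqrt{d\log(n/\delta)}}\Big).$$

**Theorem 3.3 (Deletion capacity from a private state, Upper Bound).** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge C$, $b\ge C\ln^4n$ and $\alpha\ge n^{-1/2}$, and put $D=\min(d,\alpha^{-2})$ and $\Lambda=\ln n\,\ln b$. There is a loss such that, for all $\delta\le n^{-4}$, $\gamma\le c$ and $\zeta\le c/\sqrt n$, if an $(\varepsilon,\delta)$-private scheme has $(\gamma,\zeta)$-deletion capacity at least $m$ at risk $\alpha$, where $m\le\alpha n$, then*
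$$m\le C\left(\frac{\alpha n}{\sqrt D}\,\Lambda+\frac{\varepsilon\gamma^2\alpha^2n^2}{D\sqrt b}\,\Lambda^{5/2}\right).\tag{3}$$

When $\sqrt D\gg\Lambda$, the first term of (3) is $o(\alpha n)$. Capacity $\Omega(\alpha n)$ then forces $n\ge\tilde\Omega(D\sqrt b/(\alpha\varepsilon\gamma^2))$, which completes Theorem 1.1.

When $\alpha\le1/\sqrt d$ and $\gamma^2\le\sqrt{db}/(\varepsilon\alpha n)$, the bound is $\tilde O(\alpha n/\sqrt d)$. This gives Theorem 1.2, and shows that in this range approximate unlearning gains only logarithmic factors over exact unlearning.

Finally, take $\alpha=1/\sqrt d$, $b=\Theta(d^2)$, $\varepsilon=1$ and $\delta=\zeta=n^{-4}$. For any constant $\gamma>0$, capacity $\Omega(\alpha n)$ is available for all losses with $n=\mathrm{poly}(d)$. With $\gamma=0$, it requires $n\ge\exp(\Omega(\sqrt d/\log d))$.

## 4 Discussion and future work

The term $\sqrt b/(\alpha\varepsilon\gamma^2)$ is tight in each of its four parameters, up to logarithms. We have not determined the power of $d$ multiplying it, which lies between $1$ and $3$ when $\alpha\le1/\sqrt d$. For larger $\alpha$, we only place the exact capacity between $\tilde\Omega(\alpha n/\sqrt d)$ and $\tilde O(\alpha^2n)$.

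Our schemes are not computationally efficient. The exact scheme also stores a non-private table with probability below $\delta$. Omitting the table gives $(0,\delta)$-unlearning instead.

**A remark on the model.** As in [SAKS21], only the released model must resemble retraining. In our schemes the side information is never updated, and it protects deleted and remaining records through differential privacy. Requiring that it be unlearned too is a stronger demand, to which Theorem 3.3 still applies.

## A Proof of Theorem 3.1 (Lower Bound)

The scheme stores a private approximation of the empirical loss, from which the unlearner subtracts the loss of the request. Convexity lets us make the approximation especially accurate near the minimum.

Let $\mathcal N\subseteq\mathcal W$ be a $1/n$-net of size at most $(3n)^d$, and put $e_S(w)=L_S(w)-\min_{\mathcal N}L_S$.

**Lemma A.1.** *Let $\xi,\eta\in(0,1/2)$ and $m\ge\tilde O(d\sqrt b/(\varepsilon\xi^2))$. There is an $(\varepsilon,\delta)$-DP algorithm that, given $S$ with $|S|\le n$, outputs $\hat L\colon\mathcal N\to\mathbb R$ such that with probability at least $1-\eta$, for some constant $\kappa$,*
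$$|\hat L(w)-L_S(w)-\kappa|\le\xi\,(e_S(w)+2m)\qquad\text{for all }w\in\mathcal N.$$

*Proof.* Run $I=n^2$ steps of noisy projected subgradient descent on $L_S$. At the iterate $w_i$, release $g_i+z_i$, where $g_i=\sum_{x\in S}\nabla f(w_i,x)$ for a fixed choice of subgradients and $z_i\sim N(0,\sigma^2\mathrm{Id})$. With $\sigma=O(n\sqrt{\log(1/\delta)}/\varepsilon)$, the transcript is $(\varepsilon/2,\delta/2)$-DP.

For some $\Gamma=\tilde O(\sqrt d/\varepsilon)$, Gaussian tail bounds give, with probability at least $1-\eta/2$,
$$\max_i\|z_i\|\le n\Gamma,\qquad\Big\|\frac1I\sum_iz_i\Big\|\le\Gamma,\qquad\Big|\frac1I\sum_i\langle z_i,w_i\rangle\Big|\le\Gamma.$$
The last sum is a martingale with conditionally Gaussian increments. With step size $2/(n^2(1+\Gamma))$, online gradient descent has average regret at most $2(1+\Gamma)$ on the vectors $g_i+z_i$. Removing the noise,
$$\frac1I\sum_i\langle g_i,w_i-w\rangle\le2+4\Gamma\qquad\text{for all }w\in\mathcal W.\tag{4}$$

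Define an affine minorant of each loss, and its residual:
$$\underline f(w,x)=\frac1I\sum_i\big(f(w_i,x)+\langle\nabla f(w_i,x),w-w_i\rangle\big),\qquad q_w(x)=f(w,x)-\underline f(w,x)\in[0,4].$$
By (4),
$$\sum_{x\in S}\underline f(w,x)\ge\min_{\mathcal W}L_S-2-4\Gamma\ge\min_{\mathcal N}L_S-m,$$
and hence $q_w(S)\le e_S(w)+m$.

The queries $q_w/4$, $w\in\mathcal N$, depend on $S$ only through the transcript. Answer them by Proposition 2.1, using the remaining privacy budget and failure probability, and output
$$\hat L(w)=\Big\langle\frac1I\sum_i(g_i+z_i),\,w\Big\rangle+\hat q_w.$$
Up to a constant, the first term is within $\Gamma$ of $\sum_x\underline f(w,x)$. The total error is therefore at most
$$\xi(e_S(w)+m)+\tilde O\big(d\sqrt b/(\varepsilon\xi)\big)+\Gamma\le\xi(e_S(w)+2m).\qquad\blacksquare$$

*Proof of Theorem 3.1.* Set
$$m=\lfloor\alpha n/8\rfloor,\quad\eta=\zeta/12,\quad H=\ln(|\mathcal N|/\eta),\quad\lambda=2H/m,\quad\xi=\gamma/(40H).$$
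Since $H=\tilde O(d)$, Lemma A.1 applies. The side information is $\hat L$, and the model is sampled from $\mathcal N$ with weights $e^{-\lambda\hat L}$. On a nonempty request $U$, the unlearner samples with weights $e^{-\lambda(\hat L-L_U)}$. The state is private by post-processing.

Let $R=S\setminus U$ and $G=\{w\in\mathcal N:e_R(w)\le m\}$, and suppose the event of Lemma A.1 holds. As $L_U$ varies by at most $2m$ over $\mathcal W$, we have $e_S\le e_R+2m$. The weights are thus proportional to $e^{-\lambda(e_R+E)}$, where $|E|\le\xi(e_R+4m)$.

- On $G$, we have $\lambda|E|\le5\lambda\xi m=\gamma/4$. In particular, the minimizer of $e_R$ has weight at least $1/2$.
- Outside $G$, we have $|E|\le5\xi e_R\le e_R/2$. The total weight there is at most $|\mathcal N|e^{-H}=\eta$.

Let $\pi$ be the distribution on $G$ proportional to $e^{-\lambda e_R}$, which depends only on $R$. Averaging over $\hat L$, the output law is within total variation $3\eta$ of a law on $G$ whose ratio to $\pi$ lies in $[e^{-\gamma/2},e^{\gamma/2}]$. The same holds for training on $R$ and making the empty request. The two outputs are therefore $(\gamma,3\eta(1+e^\gamma))$-indistinguishable, and $3\eta(1+e^\gamma)\le\zeta$.

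Every $w\in G$ has $L_S(w)\le\min_{\mathcal W}L_S+3m+1$. By (2), the excess risk is at most $(3m+1)/n+6\eta+O(\sqrt{d\log n/n})\le\alpha$. $\blacksquare$

Classical private multiplicative weights [HR10] can replace Proposition 2.1, at the cost of one more factor $1/\alpha$ in the second term of the sample bound.

## B Proof of Theorem 3.2 (Lower Bound, Exact Unlearning)

Let $\lambda=6d/(\alpha n)$, and let $\pi_S$ be the distribution on $\mathcal W$ with density proportional to $e^{-V}$, where $V=\lambda L_S+\frac d2\|\cdot\|^2$. We use three standard facts about strongly log-concave measures (see [GLL22], in particular Corollary 4.3 for the last).

- $\mathbb E_{\pi_S}V\le\min V+d$. Hence $\mathbb E_{\pi_S}L_S\le\min L_S+\alpha n/4$.
- A 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-du^2/2}$.
- For neighbouring $S,S'$, the Rényi divergence of order $a$ between $\pi_S$ and $\pi_{S'}$ is at most $2a\lambda^2/d$.

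Put
$$\eta=\delta/13,\quad H=\ln(n/\eta),\quad K=\lceil220H^2\rceil,\quad m=\Big\lfloor\frac{\alpha n}{6\sqrt{8dH}}\Big\rfloor.$$

**The scheme.** Draw independent $w_1,w_2,\ldots\sim\pi_S$, and the arrival times $\tau_1<\tau_2<\cdots$ of an independent unit-rate Poisson process. Define
$$i(U)=\arg\min_i\ \tau_i\,e^{-\lambda L_U(w_i)}.$$
Since $d\pi_{S\setminus U}/d\pi_S\propto e^{\lambda L_U}$, the Poisson functional representation [LE18] says that $w_{i(U)}$ has law exactly $\pi_{S\setminus U}$.

The model is $w_1=w_{i(\emptyset)}$. If $i(U)\le K$ for all $U\subseteq S$ with $|U|\le m$, the side information is the list $(w_i,\tau_i)_{i\le K}$. Otherwise, it is the table $U\mapsto w_{i(U)}$. In either case the unlearner can return $w_{i(U)}$, so the scheme is lazy and exact. By the first fact and (2), its excess risk is at most $\alpha/4+2m/n+O(\sqrt{d\log n/n})\le\alpha$.

**Privacy.** Let $\Phi(w)=\lambda m\max_{x\in S}|f(w,x)-\mathbb E_{\pi_S}f(\cdot,x)|$. This bounds $\lambda|L_U(w)-\mathbb E_{\pi_S}L_U|$ for all requests at once. By the second fact, $\Pr[\Phi(w_i)>u]\le2ne^{-4Hu^2}$. Also $\Pr[\tau_i<i/2]\le e^{-i/6}$. Each of the following therefore fails with probability at most $\eta$:
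$$\Phi(w_i)\le1+\tfrac12\ln i\ \text{ for all }i;\qquad\tau_1\le H;\qquad\tau_i\ge i/2\ \text{ for all }i>K.$$
When all three hold, every $i>K$ satisfies
$$\tau_ie^{-\Phi(w_i)}\ge\sqrt i/(2e)>eH\ge\tau_1e^{\Phi(w_1)},$$
so it loses to index $1$ for every request. The state is thus within total variation $3\eta$ of the list.

By the third fact, the list is $(2K\lambda^2/d)$-zCDP. It is therefore $(\varepsilon,\eta)$-DP once $n\ge O(\sqrt d\,H^{3/2}/(\alpha\varepsilon))$ [BS16]. The state is then $(\varepsilon,\eta+3\eta(1+e^\varepsilon))$-DP, and the second parameter is at most $\delta$. $\blacksquare$

## C Proof of Theorem 3.3 (Upper Bound)

We first show that a private algorithm learns almost nothing about a typical high-degree moment of a small cluster of records. We then build a loss for which a deletion request makes one such moment relevant. Our universe has size at most $2^{2b}$, and halving $b$ affects only the constants.

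### C.1 Fingerprinting for high-degree moments

Set
$$k=2\lceil2\log_2n\rceil,\qquad s=\frac{\sqrt b}{16k\varepsilon}.$$
Then $k$ is even, $2^{-k}\le n^{-4}$, $b\ge16k^2$ and $s\ge k$.

Let $\Pi$ be the product distribution on $(-1,1)^b$ whose coordinates have density proportional to $(1-u^2)^{1/(2k)-1}$. For one coordinate $u$ and a polynomial $G$, integration by parts gives
$$\mathbb E[u\,G(u)]=k\,\mathbb E[(1-u^2)G'(u)].\tag{5}$$
In particular, $\mathbb Eu^2=k/(k+1)$.

Let $P_\theta$ be the product distribution on $\{\pm1\}^b$ with mean $\theta$, and let $\mathcal V$ be the family of $k$-subsets of $[b]$. For $v\in\mathcal V$, write $\chi_v(x)=\prod_{j\in v}x_j$. Then
$$\mathbb E_{x\sim P_\theta}\chi_v(x)=\chi_v(\theta),\qquad\mathbb E_\Pi\chi_v=0,\qquad\nu:=\mathbb E_\Pi\chi_v^2=(1+1/k)^{-k}\ge1/3.$$

**Lemma C.1.** *Let $\theta\sim\Pi$, and let $Z$ be an $(\varepsilon,\delta)$-DP function of $r\le s$ independent samples $x_1,\dots,x_r\sim P_\theta$. Then*
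$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathbb E\big[\mathbb E[\chi_v(\theta)\mid Z]^2\big]\le2\,(2^{-k}+8kr\delta).$$

*Proof.* Draw $\theta'$ from the posterior of $\theta$ given $Z$. By post-processing, $\theta'$ is a private function of the samples. Put $\omega=\langle\theta,\theta'\rangle/b$.

Expanding the power shows that $\mathbb E\omega^k$ is the average of $\mathbb E\big[\mathbb E[\theta_{j_1}\cdots\theta_{j_k}\mid Z]^2\big]$ over all tuples in $[b]^k$. At least half of these tuples have distinct entries. It therefore suffices to prove $\mathbb E\omega^k\le2^{-k}+8kr\delta$.

Apply (5) in coordinate $j$ to the polynomial $\mathbb E[\theta'_j\omega^{k-1}\mid\theta]$, and average over $j$. Since $(1-\theta_j^2)\,\partial_j\ln P_\theta(x)=x_j-\theta_j$, we obtain
$$\mathbb E\omega^k\le\frac{k^2}b\,\mathbb E\omega^{k-2}+\frac kb\sum_{i=1}^r\mathbb E\big[\omega^{k-1}\langle\theta',x_i-\theta\rangle\big].$$

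Let $\tilde x$ be a fresh sample from $P_\theta$. Privacy gives $(\theta,\theta',x_i)\approx_{\varepsilon,\delta}(\theta,\theta',\tilde x)$. The quantity $\omega^{k-1}\langle\theta',\tilde x-\theta\rangle$ has mean zero, has expected absolute value at most $\sqrt b\,\mathbb E|\omega|^{k-1}$, and is bounded by $2b$.

Write $\rho=(\mathbb E\omega^k)^{1/k}$. By (1) and Hölder's inequality,
$$\rho^k\le\frac{k^2}b\rho^{k-2}+\frac{2k\varepsilon r}{\sqrt b}\rho^{k-1}+4kr\delta\le\frac{\rho^{k-2}}{16}+\frac{\rho^{k-1}}8+4kr\delta.$$
Either $\rho\le1/2$, or the first two terms on the right total at most $\rho^k/2$, in which case $\rho^k\le8kr\delta$. $\blacksquare$

### C.2 The hard instance

**Parameters.** Let $\ell=\lceil16k\ln b\rceil=\Theta(\Lambda)$. By Hoeffding's inequality and a union bound, there are vectors $a_v\in\{\pm1/\sqrt\ell\}^\ell$, $v\in\mathcal V$, with $\langle a_v,a_{v'}\rangle\le1/2$ for all $v\ne v'$.

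Let $B=\lfloor10^{-9}D/\ell\rfloor$. If $B=0$, the first term of (3) exceeds $\alpha n$ and we are done. Otherwise, set
$$p=\frac{1200\,\alpha}{\sqrt B},\qquad m_0=12np\sqrt\ell,\qquad J=\Big\lfloor\frac m{m_0}\Big\rfloor,\qquad N=\max\Big(200^2,\Big\lceil\frac{6np}s\Big\rceil\Big).$$
We have $m_0=\Theta(\alpha n\ell/\sqrt D)$, so (3) holds if $J=0$. Assume $J\ge1$. The hypotheses then give
$$2Bp\sqrt\ell\le1/12,\qquad J\le B,\qquad N\le n,\qquad k\le m\le n/2.$$

**The loss.** A model is $w=(u_\beta,y_\beta)_{\beta\in[B]}/\sqrt{2B}$, where $u_\beta$ lies in the unit ball of $\mathbb R^\ell$ and $y_\beta\in[-1,1]$. This uses at most $d$ coordinates. There are three kinds of records.

- The *blank* $\bot$ has loss $0$.
- A *pointer* $(\beta,z)$, with $z\in\{\pm e_1,\dots,\pm e_\ell\}$, has loss $-\langle u_\beta,z\rangle/\sqrt{2B}$.
- A *label* $(\beta,x)$, with $x\in\{\pm1\}^b$, has loss
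$$\frac1{2\sqrt{2B}}\max_{v\in\mathcal V}\Big(\langle u_\beta,a_v\rangle-\tfrac14\,y_\beta\,\chi_v(x)\Big).$$

All three losses are convex and 1-Lipschitz in $w$. When $u_\beta=a_v$, the maximum is attained at $v$.

**The hidden variables.** Independently for each block $\beta$, draw $v_\beta\in\mathcal V$ and $t_\beta\in[-\frac12,\frac12]$ uniformly. For each *cluster* $g\in[N]$, independently draw a uniform sign $\sigma_{\beta g}$, and then a centre $\theta_{\beta g}$ with density
$$1+\sigma_{\beta g}\,t_\beta\,\chi_{v_\beta}(\theta)\quad\text{with respect to }\Pi.$$
After averaging over the signs, the centres are independent draws from $\Pi$, whatever the values of $v_\beta$ and $t_\beta$.

**The data.** Given the hidden variables, draw $n$ independent records. Each is:

- a uniformly random pointer of block $\beta$, with probability $p\sqrt\ell$ for each $\beta$;
- a label of block $\beta$ drawn from $P_{\theta_{\beta g}}$, with probability $p/N$ for each $(\beta,g)$;
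- a blank otherwise.

Call a pointer *kept* if $\langle z,a_{v_\beta}\rangle>0$. Call a cluster, and its labels, *kept* if $\sigma_{\beta g}=+1$. All other pointers and labels are *decoys*.

Let $S^0$ be the dataset with every decoy replaced by a blank. Given the hidden variables, $S^0\sim\mathcal D^n$ for a distribution $\mathcal D$ determined by the $v_\beta$, the signs, and the kept centres.

The *reference run* trains on $S^0$ and then deletes $m$ blanks, or nothing if there are fewer than $m$. Its expected excess risk on $\mathcal D$ is at most $\alpha$. Let $Y_\beta$ be the coordinate $y_\beta$ of its output.

### C.3 The reference run correlates with the sampling noise

**Lemma C.2.** *There is a set $\mathcal J$ of $J$ blocks with $\sum_{\beta\in\mathcal J}\mathbb E[t_\beta Y_\beta]\ge J/8$.*

*Proof.* Fix a block and drop its index. Let $\kappa\le1$ be the fraction of kept clusters, and let $\mu=\frac1N\sum_{g\text{ kept}}\chi_v(\theta_g)$.

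The pointers contribute $-\frac p2\langle u,a_v\rangle$ to $\sqrt{2B}\,F$. The labels contribute at least $\frac{p\kappa}2\langle u,a_v\rangle-\frac p8\mu y$. The total is at least $-\frac p2(1-\kappa)-\frac p8\mu y$, with equality when $u=a_v$. Hence
$$F(w)-F^*\ge\frac p{8\sqrt{2B}}\sum_\beta\big(|\mu_\beta|-\mu_\beta y_\beta\big).$$
The risk guarantee now gives
$$\frac1B\sum_\beta\mathbb E\big[|\mu_\beta|-\mu_\beta Y_\beta\big]\le\frac{8\sqrt2\,\alpha}{p\sqrt B}\le0.01.$$

Given $(v_\beta,t_\beta)$, the variable $\mu_\beta$ is an average of $N$ independent terms in $[-1,1]$ with mean $\nu t_\beta/2$. So $\mathbb E|\mu_\beta-\nu t_\beta/2|\le N^{-1/2}\le0.005$, and
$$\frac\nu2\cdot\frac1B\sum_\beta\mathbb E\big[|t_\beta|-t_\beta Y_\beta\big]\le0.02.$$
Since $\nu\ge1/3$ and $\mathbb E|t_\beta|=1/4$, the average of $\mathbb E[t_\beta Y_\beta]$ is at least $1/8$. Take the $J$ blocks where it is largest. $\blacksquare$

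Let $h(t)=\frac12(\frac14-t^2)\in[0,\frac18]$, and define the weighted scores and the test statistic
$$\Xi_\beta=h(t_\beta)\sum_{g\text{ kept}}\frac{\chi_{v_\beta}(\theta_{\beta g})}{1+t_\beta\chi_{v_\beta}(\theta_{\beta g})},\qquad W=\sum_{\beta\in\mathcal J}Y_\beta\,\Xi_\beta.$$
Given $(v_\beta,t_\beta)$, the $N$ clusters make independent contributions to the first sum, each with mean zero and second moment at most $1$. Therefore
$$\mathbb E\,\Xi_\beta^2\le N/64.\tag{6}$$

**Lemma C.3.** *We have $\mathbb EW\ge J/8$ and $\mathbb E|W|\le J/2+\sqrt{JN}/8$.*

*Proof.* Let $\mathcal F$ be generated by the $v_\beta$, the signs, the kept centres, and $Y$. Given $\mathcal F$, the $t_\beta$ are independent, with densities proportional to $\prod_{g\text{ kept}}(1+t\,\chi_{v_\beta}(\theta_{\beta g}))$.

The variable $\Xi_\beta$ is $h$ times the logarithmic derivative of this density. As $h'(t)=-t$ and $h(\pm\frac12)=0$, integration by parts gives
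$$\mathbb E[\Xi_\beta\mid\mathcal F]=\mathbb E[t_\beta\mid\mathcal F].$$
With Lemma C.2, this proves the first claim. It also shows that $|\mathbb E[W\mid\mathcal F]|\le J/2$. By conditional independence and (6), $\mathbb E\operatorname{Var}(W\mid\mathcal F)\le JN/64$, which proves the second claim. $\blacksquare$

### C.4 Unlearning the decoys does not reproduce the correlation

Let $S$ be the dataset in which the decoys of the blocks in $\mathcal J$ are left in place, and all other decoys are replaced by blanks.

Call the draw *good* if $S$ has at most $m$ decoys and $S^0$ has at least $m$ blanks. The expected number of decoys in $S$ is at most $2Jnp\sqrt\ell\le m/6$, and the expected number of non-blank records is at most $n/12$. Both bounds hold given the hidden variables, so
$$\Pr[\text{not good}]\le2^{-m}+2^{-n/2}\le2n^{-4}.\tag{7}$$

On a good draw, let $U$ consist of the decoys of $S$, together with enough blanks to make $|U|=m$. Then $S\setminus U$ equals $S^0$ with $m$ blanks removed. On other draws, let $U=\emptyset$.

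Let $Y'_\beta$ be the coordinates $y_\beta$ of $\bar A(U,Z(S))$, and put $W'=\sum_{\beta\in\mathcal J}Y'_\beta\,\Xi_\beta$.

**Lemma C.4.** *We have $|\mathbb EW'|=O(J\sqrt{k/n})$.*

*Proof.* Fix $\beta\in\mathcal J$ and a cluster $g$, and abbreviate $v=v_\beta$, $t=t_\beta$, $\theta=\theta_{\beta g}$ and $Z=Z(S)$. When the cluster is kept, the denominator of its score cancels the density of $\theta$. Its contribution to $\mathbb EW'$ is therefore
$$\tfrac12\,\mathbb E^*\big[h(t)\,Y'_\beta\,\chi_v(\theta)\big].\tag{8}$$
Here $\mathbb E^*$ refers to the modified experiment in which this cluster is always kept, and $\theta\sim\Pi$ is drawn independently of the other hidden variables.

Let $O$ be the list of the records of $S$, with those from this cluster masked. The modified experiment has two properties.

1. *$O$ is independent of $v$.* No record of block $\beta$ has been replaced by a blank. Its pointers are uniform, and its other centres have law $\Pi$ once their signs are averaged out. The remaining blocks do not involve $v$.
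2. *Given $O$, the pair $(\theta,Z)$ is independent of $(v,t,U)$.* The masked records are kept labels, so their values affect neither $U$ nor whether the draw is good.

It follows that $v$ is uniform and independent of $(O,Z)$. Moreover, $Y'$ is computed from $U$, $Z$ and fresh coins. So the conditional law of $\theta$ given $(O,Z,v,t,U,Y')$ is its conditional law given $(O,Z)$. By Cauchy–Schwarz, (8) is at most
$$\frac1{16}\bigg(\frac1{|\mathcal V|}\sum_{v'\in\mathcal V}\mathbb E^*\Big[\mathbb E^*[\chi_{v'}(\theta)\mid O,Z]^2\Big]\bigg)^{1/2}$$
in absolute value.

Given $O$, we have $\theta\sim\Pi$, and $Z$ is a private function of $r$ independent samples from $P_\theta$, where $r$ is the number of masked records. Since $\mathbb Er=np/N\le s/6$, we have $\Pr[r>s]\le2^{-s}\le n^{-4}$. By Lemma C.1, the displayed bound is at most
$$\tfrac1{16}\big(3n^{-4}+16kn\delta\big)^{1/2}=O\big(\sqrt k\,n^{-3/2}\big).$$
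Summing over the $JN\le Jn$ clusters proves the lemma. $\blacksquare$

### C.5 Comparing the two runs

*Proof of Theorem 3.3.* Condition on the hidden variables and the records, which fixes every $\Xi_\beta$. On a good draw, both runs leave the same dataset, so both are $(\gamma,\zeta)$-indistinguishable from the same retraining. Hence $Y'\approx_{2\gamma,3\zeta}Y$.

Apply (1) to the function $y\mapsto\sum_{\beta\in\mathcal J}y_\beta\Xi_\beta$, and average over the conditioning:
$$|\mathbb EW-\mathbb EW'|\le4\gamma\,\mathbb E|W|+6\zeta\sum_{\beta\in\mathcal J}\mathbb E|\Xi_\beta|+2\sum_{\beta\in\mathcal J}\mathbb E\big[|\Xi_\beta|\,\mathbf 1_{\text{not good}}\big].$$
Lemmas C.3 and C.4, together with (6) and (7), now give
$$\frac J8\le\frac\gamma2\sqrt{JN}+J\Big(2\gamma+\zeta\sqrt N+\frac{\sqrt N}{n^2}+O\big(\sqrt{k/n}\big)\Big).$$
For $c$ small and $C$ large, the expression in parentheses is at most $1/16$. Thus $J\le64\gamma^2N$.

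Since $J\ge1$ and $\gamma\le c$, this rules out $N=200^2$, so $N\le12np/s$. Finally,
$$m\le2Jm_0=O\Big(\frac{\gamma^2n^2p^2\sqrt\ell}s\Big)=O\Big(\frac{\varepsilon\gamma^2\alpha^2n^2}{D\sqrt b}\,k\,\ell^{3/2}\Big),$$
and $k\ell^{3/2}=O(\Lambda^{5/2})$. This proves (3). $\blacksquare$
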